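\documentclass[12pt]{report}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{definition}{Definition}[chapter]
\newtheorem{prop}{Proposition}[chapter]
\newtheorem{lemma}{Lemma}[chapter]
\newtheorem{example}{Example}[chapter]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\hu}{\overline{\mathfrak h}}
\newcommand{\hl}{\underline{\mathfrak h}}
\newcommand{\mR}{\mathsf{R}}
\newcommand{\mX}{\mathsf{X}}
\newcommand{\mC}{\mathsf{C}}
\newcommand{\mE}{\mathsf{E}}

\begin{document}
\title{Topological Entropy versus Switching Rate\\ for Switched Linear Systems\\ with Prescribed Activation Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix finitely many matrices and prescribe, up to $o(t)$, how long each of them is active on $[0,t]$. We ask how the topological entropy of the resulting switched linear system depends on the exponential growth rate $\rho$ of the number of switches. We show that exponentially fast switching never raises the available entropy, but that it can lower it. Let $H(r)$ be the infimum of the entropy over signals with $\rho\le r$. A nonnegative right-continuous function occurs as $H$ if and only if it is nonincreasing and eventually constant, and every such function is realized by six upper triangular $5\times5$ matrices. When the matrices generate a solvable Lie algebra, $H$ is constant once $r$ reaches half the total oscillation of the average exponents, and the factor one half is sharp. If the average times of activation exist, or if the system is planar and solvable, $H$ is constant throughout.
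\end{abstract}

\tableofcontents

\chapter{Introduction}

Topological entropy goes back to Adler, Konheim and McAndrew \cite{adler}. In Bowen's formulation \cite{bowen} it is the exponential rate at which trajectories become distinguishable at a fixed resolution. Control theory took up the notion because rates of this kind govern the number of bits per unit time needed to follow a state from a distance \cite{mitra}. For a linear time-invariant system the entropy is the sum of the positive real parts of the eigenvalues.

For a switched linear system the eigenvalues of the modes no longer suffice, but commutation relations restore some of their usefulness, as they do in stability theory \cite{lhm}. Schmidt \cite{schmidt} studied entropy from this point of view. He weighted the eigenvalues by the times of activation of the modes, and he deliberately allowed the fraction of time spent in a mode to have no limit. His treatment of solvable Lie algebras carries one more hypothesis: the number $N(T)$ of switches on $[0,T]$ should satisfy $\log N(T)/T\to0$.

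The growth of $N(T)$ plays no role in the main later results. Yang, Schmidt, Liberzon and Hespanha \cite{yslh} found an entropy formula for commuting matrices and upper bounds for triangular ones, all expressed through eigenvalues and activation times. Vicinansa and Liberzon \cite{vicinansa} related entropy to Lyapunov exponents for regular systems. Berger and Jungers \cite{berger} computed the worst case over all signals in discrete time, using exterior powers. Bounds for general time-varying systems, and a recent survey, are in \cite{yang}. One might conclude that the hypothesis on $N(T)$ belonged to a proof and has nothing to do with entropy itself.

We ask whether that is so. \emph{Once the activation times are prescribed, which entropies can be reached with exponentially many switches that cannot be reached with fewer?} The question is that of a scheduler who owes each mode a given share of the time, is free to choose the order, and wants the state to be cheap to observe. For commuting matrices the order is irrelevant. In general we write $\rho=\limsup\log N(T)/T$, and we let $H(r)$ be the infimum of the entropy over signals which have the prescribed activation times up to $o(t)$ and satisfy $\rho\le r$. We call $H$ the entropy profile.

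We find that fast switching works in one direction only. For arbitrary matrices, every signal can be replaced by one with $O(T\log T)$ switches and at least the same entropy (Theorem \ref{thm:raise}). If the average times of activation exist, the same holds with ``at most'' (Proposition \ref{prop:averages}), so that $H$ is constant. Without averages, $H$ is still constant from some point on. For a solvable Lie algebra this happens no later than $\Omega/2$, where $\Omega$ is the sum, over the diagonal entries, of the gaps between upper and lower average exponents (Theorem \ref{thm:threshold}). Solvable planar systems have constant profiles (Proposition \ref{prop:planar}), but in dimension three there is a triangular system with $\Omega=1$ and
\[
H(r)=\max\{\tfrac12-r,\,0\},
\]
so the factor one half is sharp (Proposition \ref{prop:three}). Our main result, Theorem \ref{thm:main}, says that there is no further law: every nonnegative, right-continuous, nonincreasing and eventually constant function is the profile of a triangular system with six modes in dimension five. This determines all profiles, up to their values at jumps. In particular, the least entropy can stay at its subexponential value up to a critical switching rate and then drop to zero.

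Two older ideas lie behind these results. The first is Perron's discovery \cite{perron} that a system without averages can be sensitive to exponentially small perturbations. Grobman \cite{grobman} showed that Lyapunov exponents survive perturbations which decay faster than an irregularity coefficient, and for triangular systems this coefficient is known to be at most $\Omega$ (see \cite{barreira}). Izobov \cite{izobov} studied the largest exponent as a function of the decay rate, and \cite{barabanov} is a recent realization theorem in that tradition. There the perturbation is chosen freely. Here the matrices are fixed, and one must show that no rearrangement of the modes avoids the perturbation. That is supplied by the second idea, the order barrier of Sheng and Suzuki \cite{sheng,suzuki}: splitting methods with forward steps have order at most two. Beauchard, Busnot Laurent and Marbach \cite{beauchard} trace this barrier to a positive quadratic drift familiar from controllability theory, and our examples are built around such a drift.

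The paper is organized as follows. In \S2 we define the profile and express entropy through determinants. In \S3 we show what subexponential switching can achieve, and in \S4 we bound the exponential rate that is ever needed. In \S5 we treat solvable systems in dimensions two, three and five, ending with the classification of profiles.

\chapter{Entropy Preliminaries}

Let $A_1,\ldots,A_k\in M_n(\R)$ and consider
\begin{equation}\label{eq:system}
\dot x=A_{\s(t)}x .
\end{equation}
A \emph{signal} $\s:[0,\infty)\to\{1,\ldots,k\}$ is right-continuous and piecewise constant, with finitely many pieces in every bounded interval. We write $\Phi(t,s)$ for the transition matrix and $\Phi(t):=\Phi(t,0)$. Norms are Euclidean, and $a:=\max_j\|A_j\|$, so that $\|\Phi(t,s)\|\le e^{a|t-s|}$. Primes mark objects that belong to a second signal $\s'$.

Let $K$ be the closed unit ball. A set $S\subset K$ is \emph{$(T,\e)$-spanning} if every $x\in K$ has some $\hat x\in S$ with $|\Phi(t)(x-\hat x)|<\e$ on $[0,T]$. If $s(T,\e)$ is the least size of such a set, the entropy of \eqref{eq:system} is
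\[
h(A_\s):=\lim_{\e\to0}\limsup_{T\to\infty}\frac1T\log s(T,\e).
\]

Let $\chi_j(t)$ be the indicator of $\s(t)=j$, and let $\tau_j(t):=\int_0^t\chi_j$ be the \emph{activation time} of mode $j$. Let $N(T)$ be the number of pieces of $\s$ that meet $[0,T]$.

\begin{definition}
The \emph{switching exponent} of $\s$ is $\rho(\s):=\limsup_{T\to\infty}\frac1T\log N(T)$. Two signals are \emph{equivalent}, written $\s'\sim\s$, if $\tau_j'(t)-\tau_j(t)=o(t)$ for every $j$. The \emph{entropy profile} of \eqref{eq:system} is
\[
H(r):=\inf\{h(A_{\s'}):\ \s'\sim\s,\ \rho(\s')\le r\},\qquad 0\le r<\infty .
\]
\end{definition}

Sorting the modes within each unit interval gives an equivalent signal with $\rho=0$, so the infimum is over a nonempty set. Clearly $H$ is nonincreasing.

The three lemmas of this chapter are forms of the usual volume argument. A \emph{sampling sequence} is a sequence of integers $0=t_0<t_1<\cdots$ with $t_{m+1}/t_m\to1$. Given one, we put
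\[
M_l:=\Phi(t_l,t_{l-1}),\qquad W_m:=\sum_{l=0}^m\Phi(t_l)^\top\Phi(t_l).
\]

\begin{lemma}\label{lem:gram}
For every sampling sequence, $\displaystyle h(A_\s)=\limsup_{m\to\infty}\frac1{2t_m}\log\det W_m$.
\end{lemma}

\begin{proof}
Let $B_T:=\{x:|\Phi(t)x|<1\text{ on }[0,T]\}\subset K$. The translates of $\e B_T$ by a spanning set cover $K$. Conversely, take a maximal subset of $K$ no two of whose points differ by an element of $\e B_T$. It is spanning, and the corresponding translates of $\frac\e2B_T$ are disjoint subsets of $(1+\frac\e2)K$. Hence $s(T,\e)\operatorname{vol}B_T$ lies between two positive constants independent of $T$, and
\[
h(A_\s)=\limsup_{T\to\infty}\Big(-\frac1T\log\operatorname{vol}B_T\Big).
\]
Since $B_T$ decreases with $T$ and $t_{m+1}/t_m\to1$, we may restrict to $T=t_m$. Let $d_m:=\max_{l\le m}(t_l-t_{l-1})=o(t_m)$. The ellipsoid $E_m:=\{x:x^\top W_mx<1\}$ has volume $(\det W_m)^{-1/2}\operatorname{vol}K$ and satisfies $e^{-ad_m}E_m\subset B_{t_m}\subset\sqrt{m+1}\,E_m$. As $m\le t_m$, the formula follows.
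\end{proof}

In particular $0\le h(A_\s)\le na$. In our examples a single solution carries all of the entropy.

\begin{lemma}\label{lem:column}
If $\limsup\frac1t\log|\Phi(t)e_i|\le0$ for all $i<n$, then
\[
h(A_\s)=\max\Big\{0,\ \limsup_{t\to\infty}\frac1t\log|\Phi(t)e_n|\Big\}.
\]
\end{lemma}

\begin{proof}
Take $t_m=m$. From $W_m\ge I$ and Hadamard's inequality we get $(W_m)_{nn}\le\det W_m\le\prod_i(W_m)_{ii}$. Since $(W_m)_{ii}=\sum_{l\le m}|\Phi(l)e_i|^2$, Lemma \ref{lem:gram} gives the claim.
\end{proof}

For a square matrix $M$, let $\Lambda M$ be the induced map on the full exterior algebra, degree zero included. Its norm is $\prod_i\max\{1,s_i(M)\}$, where the $s_i(M)$ are the singular values. An \emph{$m$-minor} is the determinant of $n$ rows selected from the matrices $\Phi(t_0),\ldots,\Phi(t_m)$. Let $\Delta_m$ be the largest absolute value of an $m$-minor.

\begin{lemma}\label{lem:minors}
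For $m\ge1$ the following hold.
\begin{enumerate}
\item[(a)] $\Delta_m^2\le\det W_m\le(n(m+1))^n\Delta_m^2$, and $\|\Lambda\Phi(t_m)\|^2\le\det W_m$.
\item[(b)] For a fixed selection of rows, the $m$-minor is a multilinear function of $\Lambda M_1,\ldots,\Lambda M_m$. Its absolute value is at most $\prod_{l\le m}\|\Lambda M_l\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part of (a) follows from the Cauchy--Binet formula, and the second from $W_m\ge I+\Phi(t_m)^\top\Phi(t_m)$. For (b), let $\iota_\xi$ denote contraction with a row vector $\xi$, so that $\iota_\xi\,\Lambda M=\Lambda M\,\iota_{\xi M}$. Let $J_l$ be the product of the contractions with those $e_i^\top$ for which row $i$ of $\Phi(t_l)$ is selected. Then $\|J_l\|\le1$. Moving all contractions to the right shows that
\[
J_m(\Lambda M_m)J_{m-1}\cdots J_1(\Lambda M_1)J_0\,(e_1\wedge\cdots\wedge e_n)
\]
is the minor, up to a sign that depends only on the selection.
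\end{proof}

\chapter{Subexponential Switching}

No commutation relations are assumed in this chapter.

\section{Raising the Entropy}

\begin{theorem}\label{thm:raise}
For every signal $\s$ there is $\s'\sim\s$ with $N'(T)=O(T\log T)$ and $h(A_{\s'})\ge h(A_\s)$.
\end{theorem}

We do not try to approximate the solutions of \eqref{eq:system}. Instead we write each $\Lambda M_l$ as a linear combination of a few standard ones and keep the best term. The standard ones form a basis of nearly maximal volume, as in Auerbach's lemma and the barycentric spanners of \cite{awerbuch}.

A \emph{block} of integer length $L$ is a signal on $[0,L)$. Its \emph{matrix} is $\Lambda\Phi(L)$, and its \emph{type} is $(L,\lfloor\tau_1(L)\rfloor,\ldots,\lfloor\tau_k(L)\rfloor)$.

\begin{lemma}\label{lem:standard}
In each type one can choose at most $4^n$ blocks, called \emph{standard}, such that the matrix of every block of that type is a linear combination of their matrices with coefficients in $[-2,2]$.
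\end{lemma}

\begin{proof}
The matrices of one type form a bounded set, whose span has some dimension $d\le4^n$. Fix a volume form on the span. Choose $d$ of the matrices on which its absolute value is at least half of the supremum over all such choices, and apply Cramer's rule.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:raise}]
There are finitely many standard blocks of length at most $L$. Let $C_L$ be the largest number of pieces among them. Let $L_m$ be the largest integer $L\le\sqrt m$ with $C_L\le C_1+\log m$, and put $t_m:=L_1+\cdots+L_m$. Then $L_m\to\infty$, $m=o(t_m)$ and $L_{m+1}=o(t_m)$, so $(t_m)$ is a sampling sequence. We will obtain $\s'$ by replacing the block of $\s$ on each $[t_{l-1},t_l)$ with a standard block of the same type. Each replacement changes each activation time by less than one. Thus, however the choices are made, $\s'\sim\s$ and $N'(T)=O(T\log T)$.

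Choose $0=m_0<m_1<\cdots$ such that $t_{m_{i-1}}/t_{m_i}\to0$ and the upper limit in Lemma \ref{lem:gram} is a limit along $(m_i)$. Suppose that $\s'$ has been defined up to $s:=t_{m_{i-1}}$, and write $m:=m_i$. Let $\s''$ follow $\s'$ before time $s$ and $\s$ afterwards, and put $P:=\Phi(s)^{-1}\Phi''(s)$. For $t\ge s$ we have $\Phi(t)P=\Phi''(t)$, and for $t\le s$ we have $\Phi(t)P=\Phi(t,s)\Phi''(s,t)\Phi''(t)$. Hence $P^\top W_mP\le e^{4as}W_m''$. Since $|\det P|\ge e^{-2nas}$,
\[
\det W_m''\ge e^{-8nas}\det W_m .
\]
Select rows that realize $\Delta_m''$, and replace the blocks between $s$ and $t_m$ one at a time. By Lemmas \ref{lem:minors}(b) and \ref{lem:standard}, at each step some standard block retains at least the fraction $1/(2\cdot4^n)$ of the absolute value of this minor. We choose that block. This defines $\s'$ up to $t_m$, and Lemma \ref{lem:minors}(a) gives
\[
\log\det W_m'\ge\log\det W_m-8nas-n\log(n(m+1))-2m\log(2\cdot4^n).
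\]
The three losses are $o(t_m)$ as $i\to\infty$. By Lemma \ref{lem:gram}, $h(A_{\s'})\ge h(A_\s)$.
\end{proof}

\section{Existence of Averages}

\begin{prop}\label{prop:averages}
Suppose that $\lim\tau_j(t)/t$ exists for every $j$. Then there is $\s'\sim\s$ with $N'(T)=O(T\log T)$ and $h(A_{\s'})\le h(A_\s)$. Consequently $H$ is constant.
\end{prop}

\begin{proof}
Define $L_m$ and $t_m$ as in the last proof, with $C_L:=N(L)$. On $[t_{m-1},t_m)$ let $\s'$ repeat the initial segment $\s|_{[0,L_m)}$. Then $N'(T)=O(T\log T)$. Since $L_m\to\infty$ and $L_{m+1}=o(t_m)$, the signal $\s'$ has the same averages as $\s$, so $\s'\sim\s$. Lemmas \ref{lem:gram} and \ref{lem:minors}(a), applied to $\s$ with unit sampling, give $\log\|\Lambda\Phi(L)\|\le(h(A_\s)+o(1))L$. By Lemma \ref{lem:minors}(b),
\[
\log\Delta_m'\le\sum_{l\le m}\log\|\Lambda\Phi(L_l)\|\le(h(A_\s)+o(1))\,t_m ,
\]
and so $h(A_{\s'})\le h(A_\s)$. The argument applies to every signal equivalent to $\s$, which shows that $H(0)\le H(r)$ for all $r$.
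\end{proof}

\chapter{Exponential Switching}

We now allow the averages to diverge, and ask how fast one ever needs to switch. If $A_1,\ldots,A_k$ generate a solvable Lie algebra, Lie's theorem provides a basis of $\C^n$ in which they are all upper triangular. In that case let $a_i^j$ be the $i$-th diagonal entry of $A_j$, and define
\[
\eta_i(t):=\sum_{j=1}^k\operatorname{Re}(a_i^j)\,\tau_j(t),\qquad
\hu_i:=\limsup_{t\to\infty}\frac{\eta_i(t)}t,\qquad
\hl_i:=\liminf_{t\to\infty}\frac{\eta_i(t)}t .
\]
The \emph{total oscillation} $\Omega:=\sum_{i=1}^n(\hu_i-\hl_i)$ is the same for equivalent signals.

\begin{theorem}\label{thm:threshold}
For arbitrary matrices and every signal $\s$, there is a signal $\s'$ with the same activation times at all integer times, with $h(A_{\s'})=h(A_\s)$, and with $\rho(\s')\le a/2$. If the Lie algebra is solvable, one can also require $\rho(\s')\le\Omega/2$. In particular $H$ is constant on $[a/2,\infty)$, and in the solvable case on $[\Omega/2,\infty)$.
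\end{theorem}

We need three lemmas. The first two show that entropy is unchanged by perturbations which decay fast enough; they form a counterpart of Grobman's theorem on Lyapunov exponents \cite{grobman}. The third counts the switches needed for a given accuracy.

We sample at $t_m=m$. For a sequence $z=(z_0,z_1,\ldots)$ in $\R^n$, let $(Dz)_m:=z_m-M_mz_{m-1}$ for $m\ge1$. Let $e_{s,i}$ be the sequence equal to $e_i$ at index $s$ and to zero elsewhere, and put
\[
g_s:=1+\max_{i\le n}\ \inf\{\|z\|_{\ell^2}:Dz=e_{s,i}\}.
\]

\begin{lemma}\label{lem:green}
The number $\limsup\frac1s\log g_s$ is at most $a$. In the solvable case it is also at most $\Omega$.
\end{lemma}

\begin{proof}
The sequence with $z_m=-\Phi(m,s)e_i$ for $m<s$ and $z_m=0$ for $m\ge s$ solves $Dz=e_{s,i}$. Hence $g_s\le1+\sqrt s\,e^{as}$.

In the solvable case, work in the triangularizing basis and fix $\e>0$. Let $d_m$ be the $i$-th diagonal entry of $M_m$ and let $\pi_m:=d_1\cdots d_m$, so that $|\pi_m|=e^{\eta_i(m)}$. We claim that for every real $\beta$ there is a constant $C$ such that, whenever $|f_m|\le e^{-\beta m}$, the scalar equation $z_m=d_mz_{m-1}+f_m$ has a solution with
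\begin{equation}\label{eq:scalar}
|z_m|\le Ce^{(\hu_i-\hl_i+2\e-\beta)m}.
\end{equation}
Indeed, $\zeta_m:=z_m/\pi_m$ must satisfy $\zeta_m-\zeta_{m-1}=f_m/\pi_m$. The right side is $O(e^{\gamma m})$, where we pick $\gamma\neq0$ in $(-\beta-\hl_i,\,-\beta-\hl_i+\e)$. Sum from zero if $\gamma>0$, and from infinity if $\gamma<0$. In both cases $\zeta_m=O(e^{\gamma m})$, which gives \eqref{eq:scalar}.

Now let $\beta:=\Omega+(2n+1)\e$, and let $f$ be a vector sequence with $|f_m|\le e^{-\beta m}$. Solve $Dz=f$ row by row from the bottom. The off-diagonal entries of the $M_m$ are bounded, so by \eqref{eq:scalar} row $i$ adds at most $\hu_i-\hl_i+2\e$ to the exponent. We end with $|z_m|\le C'e^{-\e m}$, where $C'$ does not depend on $f$. Return to the original basis, take $f=e^{-\beta s}e_{s,i}$, and pass to the real part of $z$. This yields $g_s=O(e^{\beta s})$, and $\e$ was arbitrary.
\end{proof}

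\begin{lemma}\label{lem:robust}
If $\sum_{s\ge1}g_s\|M_s'-M_s\|\le\frac1{2n}$, then $h(A_{\s'})=h(A_\s)$.
\end{lemma}

\begin{proof}
Fix $m$ and regard $D$ as a map $\R^{n(m+1)}\to\R^{nm}$. Then $D=E\,[\,-F\ \ I\,]$, where $F$ is the stack of $\Phi(1),\ldots,\Phi(m)$ and $E$ is block lower triangular with identity diagonal blocks. Therefore
\[
\det(DD^\top)=\det(I+FF^\top)=\det(I+F^\top F)=\det W_m ,
\]
and likewise for $D'=D-Q$, where $(Qz)_s=(M_s'-M_s)z_{s-1}$. Truncating the sequences in the definition of $g_s$ gives a right inverse $G$ of $D$ whose column $(s,i)$ has norm at most $g_s$. Thus
\[
D'=DR,\qquad R:=I-GQ .
\]
Write $GQ$ as the sum of the columns of $G$ times the rows of $Q$. This shows that its trace norm satisfies $\|GQ\|_1\le\frac12$. So $\|R^{-1}\|\le2$, and $R^{-1}=I+GQR^{-1}$ with $\|GQR^{-1}\|_1\le1$.

For any square $Y$ we have $s_i(I+Y)\le1+s_i(Y)$, hence $\|\Lambda(I+Y)\|\le e^{\|Y\|_1}$. It follows that $\|\Lambda R\|$ and $\|\Lambda R^{-1}\|$ are at most $e$. Since $\det(DD^\top)^{1/2}$ is the norm of the wedge of the rows of $D$, we obtain
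\[
e^{-2}\det W_m\le\det W_m'\le e^2\det W_m
\]
for every $m$. Lemma \ref{lem:gram} finishes the proof.
\end{proof}

The last lemma is an elementary fact about free two-step nilpotent semigroups (cf.\ \cite{abels}). We claim no novelty for it.

\begin{lemma}\label{lem:second}
For every signal on $[0,1)$ and every integer $\nu\ge1$, there is a signal with at most $k^2\nu$ pieces, with the same total activation times, and with $\|\Phi'(1)-\Phi(1)\|\le a^3e^a/(3\nu^2)$.
\end{lemma}

\begin{proof}
Cut $[0,1)$ into $\nu$ equal intervals and consider one of them. Let $\theta_i$ be the time it spends in mode $i$, and let $\theta_{ij}:=\iint_{s<t}\chi_i(s)\chi_j(t)\,ds\,dt$ over the interval. By the Peano--Baker series, its transition matrix is within $(a/\nu)^3e^{a/\nu}/6$ of
\[
I+\sum_i\theta_iA_i+\sum_{i,j}\theta_{ij}A_jA_i .
\]
Fix $i$. Keep the order of all pieces and the lengths of the pieces of the other modes. The $k$ numbers $\theta_i$ and $\theta_{ij}$, $j\ne i$, are then linear in the lengths of the pieces of mode $i$. By Carath\'eodory's theorem for cones, they take the same values at some choice of nonnegative lengths of which at most $k$ are nonzero. This choice also preserves $\theta_{ii}=\theta_i^2/2$ and $\theta_{ji}=\theta_i\theta_j-\theta_{ij}$, and it does not affect the coefficients that do not involve $i$.

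After doing this for $i=1,\ldots,k$, at most $k^2$ pieces remain in the interval, and its transition matrix has moved by at most $(a/\nu)^3e^{a/\nu}/3$. A telescoping sum over the $\nu$ intervals gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Apply Lemma \ref{lem:second} on each $[s-1,s)$ with $\nu_s:=\lceil Cs\sqrt{g_s}\,\rceil$. Then $g_s\|M_s'-M_s\|\le a^3e^a/(3C^2s^2)$. For large $C$, Lemma \ref{lem:robust} gives $h(A_{\s'})=h(A_\s)$. Moreover $N'(T)\le k^2\sum_{s\le T+1}\nu_s$, so $\rho(\s')\le\frac12\limsup\frac1s\log g_s$, and Lemma \ref{lem:green} gives both bounds. The statement about $H$ follows by applying this to each signal equivalent to $\s$.
\end{proof}

\chapter{Entropy Profiles of Solvable Systems}

It remains to see what happens below the threshold. We proceed by dimension.

\section{Planar Case}

\begin{prop}\label{prop:planar}
Let $n\le2$ and let the Lie algebra be solvable. For every $\s$ there is $\s'\sim\s$ with $N'(T)=O(\sqrt T)$ and $h(A_{\s'})=h(A_\s)$. In particular $H$ is constant.
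\end{prop}

\begin{proof}
We show that on any bounded interval, some signal with at most $2k$ pieces has the same total activation times and the same transition matrix as $\s$. It then suffices to do this on each $[m^2,(m+1)^2)$ and to use Lemma \ref{lem:gram} with $t_m=m^2$.

The claim is clear for commuting matrices. Otherwise $n=2$, and there is a common complex eigenvector. It is proportional to its conjugate, since the matrices are not simultaneously diagonalizable. So we may take the matrices real and upper triangular. The activation times fix the diagonal of the transition matrix, and only its upper right entry $g$ has to be matched.

If a mode with matrix $A$ occupies two pieces of total length $\ell$, the transition matrix has the form $Ue^{\theta A}Ve^{(\ell-\theta)A}W$. Its derivative in $\theta$ is $Ue^{\theta A}[A,V]e^{(\ell-\theta)A}W$. Here $[A,V]$ is strictly upper triangular and the other factors have positive diagonals, so $g$ is monotone in $\theta\in[0,\ell]$. We can therefore remove one of the two pieces without decreasing $g$, and we can also do so without increasing $g$. Repeating this produces two signals, with at most $k$ pieces each, whose entries satisfy $g_-\le g\le g_+$. Run the first with all lengths multiplied by $1-\lambda$, and then the second with all lengths multiplied by $\lambda$. The activation times are unchanged, and by continuity some $\lambda\in[0,1]$ gives the entry $g$.
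\end{proof}

\section{Three-Dimensional Case}

The systems below have two modes $+$ and $-$, and we write $u:=\chi_+-\chi_-$. For an integer $s\ge0$, the \emph{$r$-dither} on $[s,s+1)$ alternates between $+$ and $-$ on $2\lceil e^{rs}\rceil$ subintervals of equal length. On a longer interval with integer endpoints, the $r$-dither does this on each unit interval. Let
\[
A_\pm=\begin{pmatrix}-1&\pm1&0\\0&-1&\pm1\\0&0&0\end{pmatrix},\qquad
A_\mX=\begin{pmatrix}1&0&0\\0&-1&0\\0&0&0\end{pmatrix}.
\]
Take $T_0=0$ and positive integers $T_m\ge(m+2)T_{m-1}$. Let $\s_r$ be the $r$-dither on each $[2T_{m-1},T_m)$ and be equal to $\mX$ on each $[T_m,2T_m)$. All the signals $\s_r$ are equivalent.

\begin{prop}\label{prop:three}
For this system $\Omega=1$, and every $\s\sim\s_0$ satisfies
\[
h(A_\s)+\rho(\s)\ge\tfrac12 .
\]
For $0\le r\le\frac12$ we have $\rho(\s_r)=r$ and $h(A_{\s_r})=\frac12-r$. Hence $H(r)=\max\{\frac12-r,0\}$, and the factor $\frac12$ in the bound $\Omega/2$ of Theorem \ref{thm:threshold} cannot be lowered.
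\end{prop}

The mechanism is the following identity. If $\dot y=-y+u$ and $\dot x=\dot\eta\,x+uy+v$, then $w:=x-y^2/2$ satisfies
\begin{equation}\label{eq:drift}
\dot w=\dot\eta\,w+\big(1+\tfrac12\dot\eta\big)y^2+v .
\end{equation}
We will always have $|\dot\eta|\le1$, so the coefficient of $y^2$ lies in $[\frac12,\frac32]$. Fast switching makes this term small, but no order of the modes changes its sign. The next lemma says how small it can be.

\begin{lemma}\label{lem:dither}
Let $\dot y=-y+u$ and $y(0)=0$, so that $|y|\le1$.
\begin{enumerate}
\item[(a)] Let $J$ be a union of at most $N$ disjoint intervals, of total length at least one, on each of which $u$ is a nonzero constant. Then $\int_Jy^2\ge1/(128N^2)$.
\item[(b)] Let $0\le r\le\frac12$. If on each $[s,s+1)$, with $s$ an integer, either $u=0$ or the signal is the $r$-dither, then $|y(t)|\le3e^{-rt}$ for all $t$.
\end{enumerate}
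\end{lemma}

\begin{proof}
(a) Shrink the intervals until their lengths add up to one, and consider one of them, of length $\ell$. On it $y$ is monotone, and $|\dot y|\ge\frac12$ wherever $|y|\le\ell/8$. So $|y|\le\ell/8$ for a time at most $\ell/2$, and the interval contributes at least $\ell^3/128$. By convexity the cubes of the lengths add up to at least $N^{-2}$.

(b) The primitive $U(t):=\int_0^tu$ vanishes at the integers, and $|U(t)|\le\frac12e^{-r\lfloor t\rfloor}\le e^{-rt}$. Integration by parts gives $y(t)=U(t)-\int_0^te^{s-t}U(s)\,ds$. Hence $|y(t)|\le(1+\frac1{1-r})e^{-rt}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:three}]
Let $\s\sim\s_0$, call the coordinates $(x,y,z)$, and put $\eta:=\eta_1=\tau_\mX-\tau_+-\tau_-$. Uniformly for $t\le2T_m$,
\begin{equation}\label{eq:valley}
\eta(t)=|t-T_m|-T_m+o(T_m).
\end{equation}
For $\s_0$, the function $\eta$ increases on $[T_m,2T_m]$ and decreases on $[2T_m,T_{m+1}]$, so on $[T_m,T_{m+1}]$ it is at most $\eta(2T_m)=o(T_m)$. Hence $-t\le\eta(t)\le o(t)$ for every $\s\sim\s_0$. Together with \eqref{eq:valley} this gives $\hu_1=0$ and $\hl_1=-1$. The other two diagonal entries do not switch, so $\Omega=1$.

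We have $|\Phi(t)e_1|=e^{\eta(t)}$. The solution from $e_2$ has $y=e^{-t}$ and $|x(t)|\le e^{\eta(t)}\int_0^te^{-\eta(s)-s}ds\le te^{\eta(t)}$. So Lemma \ref{lem:column} applies. The solution from $e_3$ has $z=1$ and $|y|\le1$, and \eqref{eq:drift} with $v=0$ gives
\begin{equation}\label{eq:w}
w(t)=\int_0^te^{\eta(t)-\eta(s)}\big(1+\tfrac12\dot\eta(s)\big)y(s)^2\,ds .
\end{equation}
Therefore $h(A_\s)=\limsup\frac1t\log(1+w(t))$.

For the lower bound we may assume $\rho:=\rho(\s)<\infty$. Fix $0<\delta<1$. In $[(1-\delta)T_m,T_m]$ the modes $\pm$ are active for a total time $\delta T_m-o(T_m)$, in at most $N(T_m)$ pieces. By \eqref{eq:valley}, \eqref{eq:w} and Lemma \ref{lem:dither}(a),
\[
w(2T_m)\ge e^{(1-\delta-2\rho)T_m-o(T_m)} .
\]
Letting $\delta\to0$ gives $h(A_\s)\ge\frac12-\rho$.

Finally let $\s=\s_r$ with $r\le\frac12$. Clearly $\rho(\s_r)=r$. For $s\le t$ we have $\eta(t)-\eta(s)\le\min\{t-s,s\}+o(t)$, and $\min\{t-s,s\}-2rs\le(\frac12-r)t$. By \eqref{eq:w} and Lemma \ref{lem:dither}(b), $w(t)\le e^{(1/2-r)t+o(t)}$, which is the matching upper bound.
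\end{proof}

\begin{example}
Subtract $\frac14I$ from the three matrices. By the estimates above, all solutions decay exponentially under $\s_{1/2}$. Yet every equivalent signal with $\rho<\frac14$ has an unbounded solution. With these activation times the system can be stabilized, but only with exponentially many switches.
\end{example}

\section{Five-Dimensional Case}

We now add two states and three modes. The modes are $+,-,\mR,\mX,\mC,\mE$, the state is $(x,y,c,q,z)$, and the system is
\begin{equation}\label{eq:five}
\begin{aligned}
\dot x&=(\chi_\mX-\chi_+-\chi_--\chi_\mR)\,x+uy+\chi_\mE\,(z-2q),\\
\dot y&=-y+uz,\\
\dot c&=(\chi_\mC-\chi_\mR)\,c+\chi_\mE\,z,\\
\dot q&=-(\chi_\mR+\chi_\mE)\,q+\chi_\mE\,z,\\
\dot z&=0 .
\end{aligned}
\end{equation}
This defines six upper triangular matrices $B_j\in M_5(\R)$.

\begin{theorem}\label{thm:main}
A right-continuous function $f:[0,\infty)\to[0,\infty)$ is the entropy profile of some switched linear system if and only if it is nonincreasing and eventually constant. In that case there are $\lambda>0$, $b\ge0$ and a signal for which the six matrices $\lambda B_j+bI$ have profile $f$, with the infimum attained for every $r$.
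\end{theorem}

The idea is to give the signal a choice between paying in switches and paying in entropy. Mode $\mR$ resets the state. Dithering then leaves a positive residue in $x$, which mode $\mX$ amplifies in two stages. Mode $\mE$ can erase the residue, but only at bounded speed. It also starts to erase only after $q$ has reached $\frac12$, so that it leaves a mark of order one in $c$ however small the residue was. Mode $\mC$, which runs between the two stages, amplifies that mark. Erasing early therefore costs a fixed amount of entropy. Erasing late is free, but it requires a dither so fast that the residue is still small after the first stage.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Every profile is nonincreasing, and it is eventually constant by Theorem \ref{thm:threshold}. We prove the converse.

Multiplying the matrices by $\lambda$ and replacing $\s(t)$ with $\s(\lambda t)$ multiplies both entropy and switching exponent by $\lambda$. It thus turns $H(r)$ into $\lambda H(r/\lambda)$. So we may assume that $f\le\frac1{16}$ and that $f$ equals a constant $b$ on $[\frac1{16},\infty)$. We take $A_j:=B_j+bI$.

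\medskip\noindent\emph{The signal.} Let $(r_m)_{m\ge1}$ list the rationals in $(0,\frac1{16}]$, each infinitely often, and put $f_m:=f(r_m)-b$. Take $T_0=0$ and multiples $T_m$ of four with $T_m\ge(m+2)T_{m-1}$ and $r_mT_m\ge6$. In particular $T_m\ge96$. Define
\[
P_m:=(1+2r_m)T_m,\qquad Q_m:=\frac{P_m}{1-f_m}.
\]
Then $Q_m-P_m=f_mQ_m$ and $Q_m\le\frac54T_m$. On the $m$-th \emph{epoch} $[\frac32T_{m-1},\frac32T_m)$, the signal $\s$ is as follows:
\[
\begin{array}{c|c|c|c|c}
[\frac32T_{m-1},\frac34T_m)&[\frac34T_m,T_m)&[T_m,P_m)&[P_m,Q_m)&[Q_m,\frac32T_m)\\[2pt]\hline
\mR&0\text{-dither}&\mX&\mC&\mX
\end{array}
\]
Within one epoch we drop the index $m$ from $T$, $P$ and $Q$.

\medskip\noindent\emph{Reduction to one solution.} Put $\theta:=\tau_\mX+\tau_\mC-\tau_\mR$. In every mode, the first four diagonal entries of \eqref{eq:five} are at most $\dot\theta$. So when $z=0$, the coordinates $y,c,q$ are $O(e^{\theta(t)})$ and $x$ is $O((1+t)e^{\theta(t)})$. For $\s$, the function $\theta(t)+t/6$ increases on $[\frac34T_m,\frac32T_m]$, decreases on $[\frac32T_m,\frac34T_{m+1}]$, and is $o(T_m)$ at $\frac32T_m$. Hence $\limsup\theta(t)/t\le-\frac16$, for $\s$ and for every $\s'\sim\s$.

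Passing from $B_j$ to $A_j$ multiplies solutions by $e^{bt}$, and $b<\frac16$, so Lemma \ref{lem:column} applies. From now on $(x,y,c,q,z)$ is the solution of \eqref{eq:five} that starts at $e_5$. It satisfies $z=1$, $|y|\le1$, $0\le q\le1$ and $c\ge0$. For every $\s'\sim\s$ we obtain
\begin{equation}\label{eq:reduce}
h(A_{\s'})=b+\limsup_{t\to\infty}\frac1t\log\big(1+|x(t)|+c(t)\big).
\end{equation}
We also have $c\ge q$ at all times, because
\[
\tfrac{d}{dt}(c-q)=-\chi_\mR\,(c-q)+\chi_\mC\,c+\chi_\mE\,q\ge-\chi_\mR\,(c-q).
\]

\medskip\noindent\emph{Lower bound.} Let $\s'\sim\s$ and $\rho(\s')\le r$. We show that $h(A_{\s'})\ge f(r)$. For $r\ge\frac1{16}$ this follows from \eqref{eq:reduce}. Otherwise fix a rational $p\in(r,\frac1{16}]$, and let $m\to\infty$ through the indices with $r_m=p$. On $[0,\frac32T]$ the activation times of $\s'$ and $\s$ differ by $o(T)$, uniformly. For each such $m$ there are two cases.

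Suppose first that $q(s)>\frac12$ for some $s\in[\frac34T,P]$. Then $c(s)>\frac12$. Since $\dot c\ge(\chi_\mC'-\chi_\mR')c$,
\begin{equation}\label{eq:caseone}
c(Q)\ge e^{Q-P-o(T)}=e^{(f(p)-b)Q-o(Q)} .
\end{equation}

Suppose instead that $q\le\frac12$ on $[\frac34T,P]$. Put $\eta:=\tau'_\mX-\tau'_+-\tau'_--\tau'_\mR$ and $w:=x-y^2/2$. By \eqref{eq:drift},
\begin{equation}\label{eq:two}
e^{-\eta(3T/2)}\,w(\tfrac32T)=\int_0^{3T/2}e^{-\eta}\big(1+\tfrac12\dot\eta\big)y^2\,ds+\int_0^{3T/2}e^{-\eta}\chi'_\mE\,(1-2q)\,ds .
\end{equation}
From the table, $-\eta(s)=s+o(T)$ on $[0,T]$, and $-\eta(s)\le(1-2p)T+o(T)$ on $[P,\frac32T]$. The second integrand is at least $-e^{-\eta}$, and it can be negative only outside $[\frac34T,P]$. As $\frac34<1-2p$, the second integral is at least $-e^{(1-2p)T+o(T)}$.

The first integrand is nonnegative. We keep only the window $[(1-p+r)T,T]$, in which the modes $\pm$ are active for a time $(p-r)T-o(T)$, in at most $e^{rT+o(T)}$ pieces. By Lemma \ref{lem:dither}(a), the first integral is at least
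\[
e^{(1-p+r)T-2rT-o(T)}=e^{(1-p-r)T-o(T)} .
\]
Since $1-p-r>1-2p$, the right side of \eqref{eq:two} exceeds $e^{(1-2p)T}$ for large $m$. Finally $\eta(\frac32T)=-(1-2p)T+(\frac32T-Q)+o(T)$, and $\frac32T-Q\ge\frac14T$. Thus
\begin{equation}\label{eq:casetwo}
x(\tfrac32T)\ge w(\tfrac32T)\ge e^{T/4-o(T)} .
\end{equation}
This is growth at rate $\frac16$, which exceeds $f(p)-b$.

One of \eqref{eq:caseone} and \eqref{eq:casetwo} holds for infinitely many $m$, so \eqref{eq:reduce} gives $h(A_{\s'})\ge f(p)$. Letting $p$ decrease to $r$ and using right-continuity, we get $h(A_{\s'})\ge f(r)$.

\medskip\noindent\emph{Upper bound.} It is enough to treat $r\le\frac1{16}$, since the signal built for $r=\frac1{16}$ serves for all larger $r$. We obtain $\s'$ from $\s$ by two changes. First, the $0$-dither is replaced with the $r$-dither. Second, in each epoch one interval is overwritten with mode $\mE$. This interval starts at $T_m$ if $r_m>r$ and at $Q_m$ if $r_m\le r$, and it ends when $x$ first vanishes.

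We show by induction that this interval has length at most $12$, that $|x|\le10$ throughout the epoch, and that $x=0$ at its end. At the start of the epoch $x=0$, and this persists under $\mR$. On $[\frac34T,T]$, equation \eqref{eq:drift} gives
\[
x(t)=\tfrac12y(t)^2-\tfrac12e^{3T/4-t}\,y(\tfrac34T)^2+\tfrac12\int_{3T/4}^te^{s-t}y(s)^2\,ds .
\]
By Lemma \ref{lem:dither}(b),
\[
-\tfrac12\le x(t)\le\tfrac92\Big(1+\frac1{1-2r}\Big)e^{-2rt}\le10e^{-2rt}.
\]
The interval $[T-1,T)$ has at most $4e^{T/16}$ pieces. So by Lemma \ref{lem:dither}(a), and since $T\ge96$,
\[
2x(T)\ge-e^{-T/4}+\frac{e^{-T/8}}{2048\,e}>0 .
\]
If $r_m\le r$, then $x$ is nondecreasing on $[T,Q]$, and $x(Q)=e^{2r_mT}x(T)\le10$. In either case, therefore, mode $\mE$ starts from a value $x_0\in(0,10]$ and some $q_0\in[0,1]$. After it has run for a time $\ell$,
\[
x=x_0-\ell+2(1-q_0)(1-e^{-\ell})\le12-\ell .
\]
So $x$ vanishes within time $12$. The overwritten interval fits inside the corresponding interval of mode $\mX$, because $P-T\ge12$ and $\frac32T-Q\ge24$. Afterwards $x$ stays zero under $\mX$ and $\mC$. This completes the induction. Through the $m$-th epoch the activation times have changed by $O(m)=o(T_{m-1})$, so $\s'\sim\s$. Clearly $\rho(\s')\le r$.

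It remains to bound $c$. At the start of the epoch $c\le e^{O(T_{m-1})}$, so $c(\frac34T)\le e^{-3T/4+o(T)}$. Let $m$ be large. If $r_m\le r$, then $c\le1$ on $[\frac34T,Q]$, because $Q-P\le\frac14T$, and $c\le13$ on the rest of the epoch. If $r_m>r$, then $c\le13$ on $[\frac34T,P]$, and on the rest of the epoch
\[
c(t)\le13\,e^{\min\{t,Q\}-P}\le13\,e^{f_mt}\le13\,e^{(f(r)-b)t}.
\]
During the reset that follows, $c$ decreases. Hence $c(t)\le13e^{(f(r)-b)t}$ for all large $t$, and \eqref{eq:reduce} gives $h(A_{\s'})\le f(r)$. With the lower bound, this shows that $H(r)=h(A_{\s'})=f(r)$.
\end{proof}

The theorem does not decide which values a profile may take at a jump. That question disappears if the constraint $\rho\le r$ is replaced with $\rho<r$, for $r>0$, since the infimum then becomes the left limit of $H$. By Theorem \ref{thm:main}, the functions obtained in this way are exactly the bounded, nonnegative, nonincreasing, left-continuous and eventually constant functions on $(0,\infty)$.

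\begin{example}
Let $f=1$ on $[0,1)$ and $f=0$ on $[1,\infty)$. We obtain a triangular system, with prescribed activation times, in which every signal with $\rho<1$ has entropy at least one, while some signal with $\rho=1$ has entropy zero.
\end{example}

\end{document}
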